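\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}
\renewcommand{\hat}{\widehat}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eg}{\epsilon_g}
\newcommand{\ep}{\epsilon_\pi}

\title{\bfseries\Large Higher-order de-biasing for stratified Cox models:\\ the stratum size sets the limit of root-$N$ inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transplant registries estimate hazard ratios from Cox models that are stratified by center and adjusted for many covariates. The available de-biased lasso methods leave a remainder that is quadratic in the error of the lasso. With $N$ subjects and $s_0$ active covariates out of $p$, they therefore need $s_0\log p=o(\sqrt N)$. We show that this barrier can be passed, by an amount that depends on the size of the strata. From the order of failure of $m$ subjects in one stratum, we construct an explicit estimating function whose remainder is of order $m$. Given a model for the conditional mean of the covariate of interest, it yields root-$N$ normal inference when $s_0\log p=o(N^{1-1/m})$. The number of strata and the baseline hazards are arbitrary, $p$ may far exceed $N$, and the inverse information matrix need not be sparse. The growth condition cannot be relaxed: for completely followed strata of size $m$, uniform root-$N$ estimation over the models with $s_0\log p\le \ell_N$ is possible if and only if $\ell_N=O(N^{1-1/m})$. Under administrative censoring, which may depend on the covariates, strata of size $2r$ attain the exponent $1-1/r$. Under independent loss to follow-up, strata of logarithmic size attain every exponent below one.\\[0.3cm]
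\textbf{Keywords:} Confidence intervals; high-dimensional covariates; minimax lower bound; Neyman orthogonality; non-collapsibility; stratification.
\end{abstract}

\section{Introduction}

The survival of a kidney graft depends on the donor, the recipient and the transplant center. To estimate the hazard ratio of one risk factor, an analyst has to adjust for all three. Xia, Nan and Li (2022) did so for the national transplant registry with a Cox model that had 94 covariates and a separate baseline hazard for each center. The median number of patients per center was between 27 and 32. They corrected the lasso by quadratic programming, and proved asymptotic normality without assuming a sparse inverse information matrix, an assumption that they found hard to interpret in Cox models.

Two questions remain. First, their theorem keeps the number of strata fixed, and its growth condition implies $s_0\,p\log p=o(\sqrt N)$. They reported that for $p>N$ the existing corrections often remove too little of the bias, and called for other approaches. Second, many strata in practice are small, and their framework does not say what this costs. With a fixed number of covariates, small strata only affect the constant in the asymptotic variance.

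For unstratified Cox models with $p>N$, inference was developed by Fang et al.\ (2017), Kong et al.\ (2021) and Yu et al.\ (2021). Fan et al.\ (2026) recently combined a near-orthogonal score with a propensity model. All of these corrections are of first order. They cancel the term that is linear in the error of the lasso and leave a quadratic term, of size $s_0\log p/N$. In linear regression such a term is unavoidable when the design is unknown (Cai and Guo, 2017), but it can be removed when the regression of the covariate of interest on the others is known or sparse (Javanmard and Montanari, 2018; Bradic et al., 2022). The same holds for additive hazards under a product-rate condition (Hou et al., 2023). These arguments do not extend to the hazard ratio. Whatever the lasso misses acts as a frailty, which attenuates the hazard ratio even in a randomized trial (Gail et al., 1984).

We show that the other members of a stratum can be used to cancel this attenuation, one order at a time. The tool is an exact identity for a rank statistic, equation (\ref{eq:identity}) below, which holds for every baseline hazard and every value of the covariates. For an integer $r\ge2$, it gives valid root-$N$ confidence intervals when
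\[
s_0\log p=o(N^{1-1/r}),
\]
provided that the strata have the following sizes.
\begin{center}
\begin{tabular}{ll}
\hline
Follow-up & Sufficient stratum size\\
\hline
Complete & $r$\\
Administrative censoring, possibly covariate dependent & $2r$\\
Independent loss to follow-up & a constant times $\log N$\\
\hline
\end{tabular}
\end{center}
With a fixed number of large strata, every $r$ is available. Inference is then possible for $s_0\log p\le N^{1-\delta}$ with any $\delta>0$, which is nearly the whole range in which the lasso is consistent. In place of a condition on the inverse information matrix, we need a model for the conditional mean of the covariate of interest, as in linear regression. A lower bound shows that the first row of the table is exact. The exponent is $1/2$ for pairs, $2/3$ for triples and $3/4$ for quadruples, and no estimator improves on it.

Higher-order orthogonality has been studied by Waterman and Lindsay (1996), Robins et al.\ (2008), Mackey et al.\ (2018) and Bonhomme et al.\ (2024). We know of no earlier construction of arbitrary order for the stratified Cox model, nor of a result that ties the attainable order to the stratum size. Our use of exposure residuals in a multiplicative model follows Robins et al.\ (1992). The principle that a frailty has not yet distorted the risk set at time zero underlies the identification theorem of Elbers and Ridder (1982), and it appears here as a boundary term.

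Section \ref{sec:method} describes the method and Section \ref{sec:theory} gives its asymptotic properties. Section \ref{sec:lower} presents the lower bound, and Section \ref{sec:discuss} discusses what remains open. The regularity conditions are in the Appendix and all proofs are in the Supplement.

\section{Higher-order de-biasing for stratified Cox models via ranks}
\label{sec:method}

There are $N$ independent subjects in $K$ strata, identically distributed within each stratum. A subject has failure time $T$, censoring time $C$ and covariates $X=(A,Z^T)^T$, where $A$ is the scalar covariate of interest, or exposure, and $Z\in\mR^p$. We observe $X$, $Y=\min(T,C)$ and $1(T\le C)$, and $T$ and $C$ are independent given $X$. In stratum $k$ the hazard is
\begin{equation}\label{eq:cox}
\lambda_{0k}(t)\exp\{\theta^0A+g^0(Z)\},
\end{equation}
with an unrestricted baseline hazard $\lambda_{0k}$ and its integral $\Lambda_{0k}$. The main case is $g^0(Z)=Z^T\gamma^0$, where $\gamma^0$ has at most $s_0\ge1$ nonzero entries. We then write $\beta^0=(\theta^0,\gamma^{0T})^T$. The exposure satisfies
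\begin{equation}\label{eq:exposure}
E(A\mid Z,C)=a_k+\pi^0(Z).
\end{equation}
The intercepts $a_k$ are unknown, so the center may confound the exposure. They are never estimated. For a treatment randomized within centers, $\pi^0=0$.

\subsection{Follow-up and grouping}

Fix the order $r\ge2$. We split the data into a pilot sample and an estimation sample, and divide the latter into $G$ disjoint groups, each consisting of $m$ subjects from one stratum. These choices do not depend on the observations. Each group is followed up to a common time $\tau$. We consider three schemes.

\begin{itemize}
\item[(F1)] \emph{Complete follow-up.} Here $T<C=\infty$. Take $m=r$ and $\tau=\infty$. This scheme also covers a censoring hazard that is a constant multiple of (\ref{eq:cox}), as in the simulation study of Xia et al.\ (2022), because $Y$ then follows a model of the form (\ref{eq:cox}) and can be used as $T$.
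\item[(F2)] \emph{Administrative censoring.} The potential follow-up time $C$ is recorded for every subject. Take $m=2r$, and let $\tau$ be the smallest $C$ in the group. No model for $C$ is needed, and functions of $C$ may be included in $Z$ to make (\ref{eq:exposure}) hold.
\item[(F3)] \emph{Loss to follow-up.} Within each stratum, $C$ is independent of $(X,T)$ and has an unknown law. There are known $\tau$ and $q_0>0$ with $P(Y\ge\tau)\ge q_0$, and each stratum in the estimation sample has at least $16q_0^{-1}\log N$ subjects there. Algorithm 1 reduces this scheme to (F2) with $C\equiv\tau$.
\end{itemize}

\noindent\textbf{Algorithm 1.} Set $c=0$ and go through the $n$ subjects of a stratum in a fixed order.
\begin{itemize}
\item[] \textbf{Step 1.} If $Y\le c$, discard the subject.
\item[] \textbf{Step 2.} If $Y>c$ and the subject is censored before $\tau$, set $c=Y$ and discard the subject.
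\item[] \textbf{Step 3.} Otherwise, output the record $(X,\min(T,\tau))$ and reset $c=0$.
\end{itemize}
The groups are formed from the first $\lfloor q_0n/2\rfloor$ records. The algorithm is a sampling version of the redistribution to the right of Efron (1967).

\subsection{Estimation method}

Let $\hat\theta$, $\hat g$ and $\hat\pi$ be estimates from the pilot sample. Label the members of a group $1,\ldots,m$, and put
\[
w_j=e^{\theta^0A_j+g^0(Z_j)},\quad v_j=e^{\theta A_j+\hat g(Z_j)},\quad d_j=v_j-w_j,\quad R_j=A_j-\hat\pi(Z_j),\quad L=\Lambda_{0k}(\tau).
\]
Thus $w_j$ is the true relative risk, and $v_j$ is the fitted one at a trial value $\theta$. Let $\mathcal X$ denote the covariates and follow-up times of the group.

The partial likelihood score of the pair $\{1,2\}$ is a multiple of
$v_21(T_1<T_2,\,T_1\le\tau)-v_11(T_2<T_1,\,T_2\le\tau)$, whose mean given $\mathcal X$ is
\begin{equation}\label{eq:pair}
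(w_1v_2-w_2v_1)\,\frac{1-e^{-(w_1+w_2)L}}{w_1+w_2}.
\end{equation}
At $\theta=\theta^0$, the first factor is $e^{\theta(A_1+A_2)}$ times a function of $Z_1$ and $Z_2$. If the second factor were free of $A_1$ and $A_2$, multiplication by $(R_1-R_2)e^{-\theta(A_1+A_2)}$ would give mean zero for every $\hat g$, as long as $\hat\pi=\pi^0$. We therefore use the rest of the group to replace the second factor.

Write $[z^r]f(z)$ for the coefficient of $z^r$ in the Taylor series of $f$ at zero, and define
\begin{equation}\label{eq:V}
\begin{split}
V(\theta)=[z^r]\ 1(T_1\le\tau)\,e^{v_1z}&\prod_{j=2}^{r}\big\{e^{v_jz}1(T_j>T_1)-1\big\}\\
\times&\prod_{j=r+1}^{m}\big\{e^{v_jz}1(T_j>T_1)-1(T_j>\tau)\big\}.
\end{split}
\end{equation}
This is a polynomial in the $v_j$ that can be computed from the observed data. Let $V^*(\theta)$ be the same quantity with the labels 1 and 2 exchanged. Lemma \ref{lem:identity} shows that
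\begin{equation}\label{eq:identity}
\Big|E\{V(\theta)-V^*(\theta)\mid\mathcal X\}-(w_1v_2-w_2v_1)B\Big|\le\frac{2}{r!}\Big(\sum_{j=1}^m|d_j|\Big)^r,
\end{equation}
where
\[
B=\prod_{j=r+1}^m(1-e^{-w_jL})\int_0^1\prod_{j=3}^r(d_j+sw_j)\,ds .
\]
Unlike the second factor of (\ref{eq:pair}), $B$ does not involve $A_1$ or $A_2$.

For group $b$, let $\psi_b(\theta)$ be the average of
\begin{equation}\label{eq:psi}
(R_1-R_2)\,e^{-\theta(A_1+A_2)}\{V(\theta)-V^*(\theta)\}
\end{equation}
over a fixed nonempty set of labelings of its members, for example all of them. Put $\Psi_N(\theta)=G^{-1}\sum_b\psi_b(\theta)$. The \emph{de-biased estimator of order $r$}, denoted by $\hat b$, is the zero of $\Psi_N$ closest to $\hat\theta$, or $\hat\theta$ itself if there is no zero. Its standard error is $\hat\sigma/\sqrt G$, where
\[
\hat\sigma^2=G^{-1}\sum_b\psi_b(\hat b)^2\big/\Psi_N'(\hat b)^2 .
\]

Two cases under (F1) illustrate the construction. For $r=2$,
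\[
V-V^*=(v_1+v_2)^2\Big\{1(T_1<T_2)-\frac{v_1}{v_1+v_2}\Big\},
\]
so $\Psi_N$ is a weighted partial likelihood score. For $r=3$ and $v_1=v_2=v_3=1$, the value of $6V$ is $12$, $-7$ or $1$ according as subject 1 fails first, second or third.

\subsection{Initial estimators and a quadratic programming step}
\label{subsec:qp}

Any initial estimators may be used. In the sparse model we pair the subjects of the pilot sample within strata. If the earlier observed time in pair $i$ is a failure, let $D_i$ be the covariate vector of that subject minus that of the other. Otherwise let $D_i=0$. With $N'$ pairs, the lasso is
\begin{equation}\label{eq:lasso}
\hat\beta=(\hat\theta,\hat\gamma^T)^T=\arg\min_\beta\Big\{\frac1{N'}\sum_i\log(1+e^{-D_i^T\beta})+\lambda\|\beta\|_1\Big\},
\end{equation}
and $\hat g(Z)=Z^T\hat\gamma$. Throughout, $\lambda$ is a sufficiently large constant times $\sqrt{\log p/N}$.

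Suppose that $\pi^0(Z)=Z^T\alpha^0$, where $\alpha^0$ has at most $s_\pi\ge1$ nonzero entries. For Gaussian covariates, this is sparsity of one row of their precision matrix. We then take $\hat\pi(Z)=Z^T\hat\alpha$, where $\hat\alpha$ is the least squares lasso for the within-pair differences of $A$ on those of $Z$.

When $s_\pi$ is large, the bias of $\hat\alpha$ needs its own correction. Reserve a third sample of $N'$ within-stratum pairs, with differences $(\tilde A_i,\tilde Z_i)$, and put $\hat\Sigma=N'^{-1}\sum_i\tilde Z_i\tilde Z_i^T$. Let $\Xi_N(\theta)\in\mR^p$ be $\Psi_N(\theta)$ with $Z_1-Z_2$ in place of $R_1-R_2$. Compute
\begin{equation}\label{eq:qp}
\hat u=\arg\min_u\big\{u^T\hat\Sigma u:\ \|\hat\Sigma u-\Xi_N(\hat b)\|_\infty\le\mu\big\},\qquad \mu=(\log p)^{3/2}/\sqrt N,
\end{equation}
and let $\hat b_{QP}$ be the solution closest to $\hat b$ of
\begin{equation}\label{eq:bqp}
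\Psi_N(\theta)=\frac1{N'}\sum_i\hat u^T\tilde Z_i(\tilde A_i-\tilde Z_i^T\hat\alpha).
\end{equation}
Program (\ref{eq:qp}) is that of Javanmard and Montanari (2014), which Xia et al.\ (2022) applied to the information matrix. Here it involves only the covariates. De-biasing the exposure model in an estimated direction follows Bradic et al.\ (2022).

\section{Valid statistical inference based on the higher-order estimator}
\label{sec:theory}

The order $r$ is fixed and $N\to\infty$. All other features of the model may change with $N$, subject to the conditions in the Appendix. The results are therefore uniform over the models that satisfy those conditions with the same constants.

The first theorem does not require $g^0$ to be linear. We condition on the pilot sample and put
\[
\eg=\max_k\big\{E_k|\hat g(Z)-g^0(Z)|^{2r}\big\}^{1/(2r)},\qquad
\ep=\max_k\big\{E_k|\hat\pi(Z)-\pi^0(Z)|^{2}\big\}^{1/2},
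\]
where $E_k$ is expectation in stratum $k$.

\begin{theorem}\label{thm:main}
Suppose that one of (F1)--(F3) and Assumptions \ref{a:size}--\ref{a:info} hold, and that $|\hat\theta-\theta^0|+\eg+\ep\to0$. Then
\[
\hat b-\theta^0=O_P\big(N^{-1/2}+\eg^{\,r}+\eg\ep\big).
\]
If also $\eg^{\,r}+\eg\ep=o(N^{-1/2})$, then
\[
\sqrt G\,(\hat b-\theta^0)/\hat\sigma\overset{\mathcal D}{\rightarrow}\mathcal N(0,1),
\]
and $\hat\sigma$ and $1/\hat\sigma$ are bounded in probability.
\end{theorem}

A first-order correction asks for $\eg=o(N^{-1/4})$; see Chernozhukov et al.\ (2018). When the exposure model is known, Theorem \ref{thm:main} asks only for $\eg=o(N^{-1/(2r)})$. For the lasso this gives the following result.

\begin{corollary}\label{cor:sparse}
Suppose that one of (F1)--(F3) and Assumptions \ref{a:size}, \ref{a:info} and \ref{a:sparse} hold, that (\ref{eq:lasso}) is the initial estimator, and that
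\begin{equation}\label{eq:growth}
s_0\log p=o(N^{1-1/r}).
\end{equation}
Suppose also that either (i) $\pi^0$ is known and $\hat\pi=\pi^0$, or (ii) $\pi^0(Z)=Z^T\alpha^0$ and $s_0s_\pi(\log p)^2=o(N)$. Then the interval $\hat b\pm z_{\alpha/2}\hat\sigma/\sqrt G$, with $z_{\alpha/2}$ the upper $\alpha/2$ normal quantile, has length $O_P(N^{-1/2})$ and covers $\theta^0$ with probability tending to $1-\alpha$.
\end{corollary}

The product condition in (ii) is restrictive when $s_0$ is large. The quadratic programming step removes it.

\begin{theorem}\label{thm:qp}
Suppose that one of (F1)--(F3), Assumptions \ref{a:size}, \ref{a:info} and \ref{a:sparse}, and (\ref{eq:growth}) hold. Let $\pi^0(Z)=Z^T\alpha^0$, let $\Var(A\mid Z)$ be uniformly bounded, and let
\[
s_\pi(\log p)^2=o(\sqrt N).
\]
Then $\sqrt G\,(\hat b_{QP}-\theta^0)/\hat\sigma\overset{\mathcal D}{\rightarrow}\mathcal N(0,1)$, and $\hat\sigma=O_P(1)$.
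\end{theorem}

With large strata, the exposure may thus depend on almost $\sqrt N$ covariates and the hazard on $N^{1-\delta}$ covariates at the same time.

\section{The limit imposed by the stratum size}
\label{sec:lower}

Under complete follow-up, a stratum of size $m$ supports the order $r=m$. The next theorem shows that no other method extracts a higher order, even from a randomized trial with a known covariate distribution.

\begin{theorem}\label{thm:lower}
Fix $m\ge2$, and let every stratum have $m$ subjects and complete follow-up. Suppose that $p\ge s_0^3$, $s_0\log p=o(N)$ and
\[
\Delta_N=\sqrt N\,s_0\Big(\frac{\log p}{N}\Big)^{m/2}\to\infty .
\]
Let $A$ be Bernoulli$(1/2)$ and independent of $Z$. There is a constant $c>0$, and for each large $N$ a law of $Z$ with independent centered coordinates in $[-1,1]$ of variance at least $1/4$, such that
\[
\liminf_{N\to\infty}\ \inf_{\tilde\theta}\ \sup\ P\big(\sqrt N\,|\tilde\theta-\theta^0|\ge c\,\Delta_N^{1/2}\big)\ge\frac13 .
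\]
The infimum is over all estimators. The supremum is over all baseline hazards and all $\beta^0$ with $\|\beta^0\|_2\le1$ and at most $s_0$ nonzero entries in $\gamma^0$.
\end{theorem}

\begin{corollary}\label{cor:sharp}
Consider the models with complete follow-up, strata of size $m$, known $\pi^0$, $p\ge N$ and $s_0\log p\le\ell_N$ that satisfy Assumptions \ref{a:info} (with $r=m$) and \ref{a:sparse}, for a sufficiently large $M$ and a sufficiently small $\epsilon_0$. An estimator of $\theta^0$ that is root-$N$ consistent uniformly over these models exists if and only if
\[
\ell_N=O(N^{1-1/m}).
\]
\end{corollary}

For pairs, $\Delta_N=s_0\log p/\sqrt N$. The usual barrier is then a true limit at every sparsity level with $p\ge s_0^3$, whereas triples pass it by Corollary \ref{cor:sparse}. The theorem also shows that the condition $\eg^{\,m}=O(N^{-1/2})$ cannot be weakened, because for $s_0=1$ the initial estimate $\hat g=0$ has error of order $\sqrt{\log p/N}$ in the models used in the proof.

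\section{Concluding remarks}
\label{sec:discuss}

Stratification removes center effects without modeling them. With many covariates, its cost is a change in how complex a model can be adjusted for at the root-$N$ rate. The same identity that measures this cost shows that large strata permit inference far beyond $s_0\log p=\sqrt N$.

Several limits of these results should be noted. First, for $m\ge3$ the exponent is sharp as a condition on the product $s_0\log p$. The matching models have bounded $s_0$ and very large $p$. We do not know the best exponent of $s_0$ when $p$ is polynomial in $N$.

Second, under administrative censoring with strata of size $m\ge4$, we have only placed the exponent between $1-1/\lfloor m/2\rfloor$ and $1-1/m$. Censoring that both depends on the covariates and is unrecorded for subjects who fail is not covered.

Third, the lower bound uses the full freedom of the baseline hazards. Smoothness or similarity across centers would make the failure times informative beyond their ranks.

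Finally, the estimator is not efficient, and we have not studied it numerically. When a first-order correction is valid, there is no reason to use a higher order.

\appendix
\section{Regularity conditions}

The positive constants $M$ and $\epsilon_0$ do not depend on $N$ or on the stratum, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

\begin{assumption}\label{a:size}
The number of groups satisfies $G\asymp N$.
\end{assumption}

\begin{assumption}\label{a:tail}
We have $|\theta^0|\le M$. The sub-Gaussian norms of $A$, $g^0(Z)$, $\hat g(Z)$, $\pi^0(Z)$ and $\hat\pi(Z)$ are uniformly bounded.
\end{assumption}

\begin{assumption}\label{a:info}
Let $\zeta_j=A_j-E(A_j\mid Z_j,C_j)$ and $B^0=(r-1)^{-1}\prod_{j=3}^rw_j\prod_{j=r+1}^m(1-e^{-w_jL})$. For group $b$ put
\[
\cI_b=E\big\{(\zeta_1-\zeta_2)^2e^{g^0(Z_1)+g^0(Z_2)}B^0\big\}.
\]
Then $\cI=G^{-1}\sum_b\cI_b\ge\epsilon_0$.
\end{assumption}

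\begin{assumption}\label{a:sparse}
We have $g^0(Z)=Z^T\gamma^0$, $p\to\infty$, $\|\beta^0\|_2\le M$, $\|\pi^0(Z)\|_{\psi_2}\le M$ and $\|e^TX\|_{\psi_2}\le M$ for all unit vectors $e$. Each sample of pairs in Section \ref{subsec:qp} has $N'\asymp N$ and $\lambda_{\min}\{N'^{-1}\sum_iE(D_iD_i^T)\}\ge\epsilon_0$.
\end{assumption}

Assumption \ref{a:size} holds if a fixed fraction of the subjects belong to strata of the required size. Assumption \ref{a:tail} allows unbounded linear predictors, and hence Gaussian designs. Assumption \ref{a:info} says that the exposure varies and that failures are observed. It holds if $\Var(A\mid Z,C)$ is bounded away from zero and, under censoring, so is $P(T\le t_k\le C)$ for some times $t_k$. Assumption \ref{a:sparse} is needed only for the lasso and the quadratic program.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\bf\Large Supplement}\end{center}

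We first prove five lemmas and then the results of Sections \ref{sec:theory} and \ref{sec:lower}.

\section{Technical Lemmas}

Given $\mathcal X$, we may write $T_j=\Lambda_{0k}^{-1}(x_j)$, where the $x_j$ are independent exponential variables with rates $w_j$.

\begin{lemma}\label{lem:identity}
Under (F1) or (F2), for any positive $v_1,\ldots,v_m$ that are functions of $\mathcal X$,
\[
E(V\mid\mathcal X)=w_1\prod_{j=r+1}^m(1-e^{-w_jL})\int_0^1\prod_{j=2}^r(d_j+sw_j)\,ds+\rho,
\qquad|\rho|\le\frac1{r!}\Big(\sum_{j=1}^m|d_j|\Big)^r .
\]
Consequently (\ref{eq:identity}) holds.
\end{lemma}

\begin{proof}
Put
\[
F(y,z)=e^{d_1z-w_1y}\prod_{j=2}^r\big(e^{d_jz-w_jy}-1\big)\prod_{j=r+1}^m\big(e^{d_jz-w_jy}-e^{-w_jL}\big).
\]
Given $x_1=x\le L$, the factors in (\ref{eq:V}) are independent. The indicators $1(T_j>T_1)$ and $1(T_j>\tau)$ have means $e^{-w_jx}$ and $e^{-w_jL}$. Since $v_jz-w_jx=d_jz-w_j(x-z)$,
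\begin{align*}
E(V\mid\mathcal X)&=w_1[z^r]\int_0^LF(x-z,z)\,dx\\
&=w_1[z^r]\Big\{\int_{-z}^0F(y,z)\,dy+\int_0^LF(y,z)\,dy-\int_{L-z}^LF(y,z)\,dy\Big\},
\end{align*}
where the last integral is absent if $L=\infty$. The factor $e^{-w_1y}$ justifies differentiation under the integral sign.

The first integral equals $z\int_0^1F(-sz,z)\,ds$. In $F(-sz,z)$, each factor with $2\le j\le r$ is $(d_j+sw_j)z+O(z^2)$. Each factor with $j>r$ is $1-e^{-w_jL}+O(z)$, and the leading factor is $1+O(z)$. The coefficient of $z^r$, multiplied by $w_1$, is therefore the main term of the lemma.

The last integral occurs only under (F2), and equals $z\int_0^1F(L-sz,z)\,ds$. Each of its $m-r=r$ factors with $j>r$ is $e^{-w_jL}\{e^{(d_j+sw_j)z}-1\}=O(z)$. The integral is $O(z^{r+1})$ and contributes nothing.

In the middle integral $y\ge0$. Each factor with $j\ge2$ has the form $ce^{d_jz}-c'$ with $c,c'\in[0,1]$, so its Taylor coefficients are bounded in absolute value by those of $e^{|d_j|z}$. Hence
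\[
|[z^r]F(y,z)|\le e^{-w_1y}\Big(\sum_j|d_j|\Big)^r\Big/r! .
\]
Multiplying by $w_1$ and integrating gives the bound on $\rho$.

Finally, subtract the same formula with labels 1 and 2 exchanged, and use
$w_1(d_2+sw_2)-w_2(d_1+sw_1)=w_1v_2-w_2v_1$. This gives (\ref{eq:identity}).
\end{proof}

Call a function of the covariates of a group an \emph{envelope} if each of its moments is bounded uniformly in $b$ and $N$. By Assumption \ref{a:tail}, products of powers and exponentials of the variables listed there are envelopes. In particular $\psi_b$, $\psi_b'$ and $\psi_b''$ are bounded by an envelope on $|\theta-\theta^0|\le1$.

\begin{lemma}\label{lem:mean}
Under (F1) or (F2) and Assumption \ref{a:tail}, uniformly in $b$ and $|h|\le1$,
\[
E\psi_b(\theta^0+h)=-\cI_bh+O\big\{\eg^{\,r}+\eg\ep+|h|(|h|+\eg+\ep)\big\}.
\]
\end{lemma}

\begin{proof}
All labelings have the same mean, so it suffices to consider one. Write $g_j=g^0(Z_j)$ and $\hat g_j=\hat g(Z_j)$. Then
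\begin{equation}\label{eq:d}
|d_j|\le(v_j+w_j)\big(|h||A_j|+|\hat g_j-g_j|\big).
\end{equation}
By (\ref{eq:identity}), (\ref{eq:d}) and the Cauchy--Schwarz inequality,
\[
E\psi_b(\theta^0+h)=E\big[(R_1-R_2)\{e^{-hA_1+g_1+\hat g_2}-e^{-hA_2+g_2+\hat g_1}\}B\big]+O(|h|^r+\eg^{\,r}).
\]
Expanding $e^{-hA_1}$ and $e^{-hA_2}$, the expectation on the right is $E_1-hE_2+O(h^2)$, where
\begin{align*}
E_1&=E\big[(R_1-R_2)(e^{g_1+\hat g_2}-e^{g_2+\hat g_1})B\big],\\
E_2&=E\big[(R_1-R_2)(A_1e^{g_1+\hat g_2}-A_2e^{g_2+\hat g_1})B\big].
\end{align*}
The intercept $a_k$ in (\ref{eq:exposure}) cancels within the group, so
\[
R_1-R_2=\zeta_1-\zeta_2+(\pi^0-\hat\pi)(Z_1)-(\pi^0-\hat\pi)(Z_2).
\]
Let $\mathcal Z$ consist of all of $\mathcal X$ except $A_1$ and $A_2$. Then $B$ is a function of $\mathcal Z$, and $E(\zeta_1-\zeta_2\mid\mathcal Z)=0$. So $\zeta_1-\zeta_2$ contributes nothing to $E_1$. The middle factor of $E_1$ is at most an envelope times $|\hat g_1-g_1|+|\hat g_2-g_2|$. H\"older's inequality with exponents $2,4,4$ gives $E_1=O(\ep\eg)$.

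In $E_2$, replace $\hat\pi$ by $\pi^0$, $\hat g$ by $g^0$ and $B$ by $B^0$. Since $|B-B^0|$ is at most an envelope times $\sum_j|d_j|$, the change is $O(\ep+\eg+|h|)$. What remains is
$E\{(\zeta_1-\zeta_2)(A_1-A_2)e^{g_1+g_2}B^0\}$, which equals $\cI_b$ by conditioning on $\mathcal Z$.
\end{proof}

\begin{lemma}\label{lem:censor}
Under (F3), the joint law of the records kept by Algorithm 1 is within total variation distance $1/N$ of that of independent records, each distributed as $(X,\min(T,\tau))$ in its stratum.
\end{lemma}

\begin{proof}
Extend the list of each stratum to an infinite i.i.d.\ sequence. The algorithm restarts after each output, so the outputs are i.i.d. Call a subject a candidate if it is not discarded in Step 1. Because $C$ is independent of $(X,T)$, a candidate found at level $c$ has the law of $(X,T)$ given $T>c$.

Suppose that this candidate is censored at $c'<\tau$. Given this event and $c'$, its pair $(X,T)$ has the law of $(X,T)$ given $T>c'$. That is also the law of the next candidate. Replacing one by the other therefore preserves the distribution.

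For $j\ge1$, take the pair $(X,T)$ of the output subject if it is among the first $j$ candidates, and that of the $j$th candidate otherwise. By induction, this pair has the law of $(X,T)$ for every $j$. Every subject with $Y\ge\tau$ produces an output, so the run ends almost surely. Letting $j\to\infty$ gives the law of the output.

For the same reason, the first $n$ subjects produce at least as many outputs as there are subjects with $Y\ge\tau$ among them. By Chernoff's bound, this number is below $q_0n/2$ with probability at most $e^{-q_0n/8}\le N^{-2}$. A union bound over the strata completes the proof.
\end{proof}

\begin{lemma}\label{lem:lasso}
Under Assumption \ref{a:sparse}, if $s_0\log p=o(N)$, then $\|\hat\beta-\beta^0\|_2=O(\sqrt{s_0}\lambda)$ with probability tending to one. If $\pi^0(Z)=Z^T\alpha^0$ and $s_\pi\log p=o(N)$, then likewise $\|\hat\alpha-\alpha^0\|_2=O(\sqrt{s_\pi}\lambda)$ and $\|\hat\alpha-\alpha^0\|_1=O(s_\pi\lambda)$.
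\end{lemma}

\begin{proof}
This is the argument of Negahban et al.\ (2012), which we give because the pairs are not identically distributed. Let $\ell$ be the loss in (\ref{eq:lasso}), and let
$\mathcal B(u)=\ell(\beta^0+u)-\ell(\beta^0)-\dot\ell(\beta^0)^Tu$.

Given the covariates, the probabilities that the first observed time of a pair is a failure of subject 1 or of subject 2 are in the ratio $w_1:w_2$. Thus $\dot\ell(\beta^0)$ is an average of independent centered vectors with sub-Gaussian coordinates, and $\|\dot\ell(\beta^0)\|_\infty\le\lambda/2$ with probability tending to one. On this event, comparing the penalized loss at $\hat\beta$ and $\beta^0$ shows that $u=\hat\beta-\beta^0$ satisfies
\begin{equation}\label{eq:cone}
\|u\|_1\le4\sqrt{s_0+1}\,\|u\|_2,\qquad \mathcal B(u)\le\tfrac32\lambda\sqrt{s_0+1}\,\|u\|_2 .
\end{equation}
By convexity, so does $tu$ for $0\le t\le1$.

For a unit vector $e$ and $0<t\le1/H$, the curvature of the logistic loss gives
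\[
\mathcal B(te)\ge c_H\,t^2\,\frac1{N'}\sum_i\min\{(D_i^Te)^2,H^2\}\,1(|D_i^T\beta^0|\le H),
\]
with $c_H>0$. For a large constant $H$, the average has mean at least $\epsilon_0/2$. By symmetrization and contraction, its largest deviation from its mean over $\|e\|_1\le4\sqrt{s_0+1}$ has expectation $O(\sqrt{s_0\log p/N})=o(1)$. Combining this with (\ref{eq:cone}) gives $\min(\|u\|_2,1/H)=O(\sqrt{s_0}\lambda)$, which proves the first claim.

The same proof applies to least squares. There the score has centered sub-exponential coordinates, to which Bernstein's inequality applies. The eigenvalue condition holds because $\tilde Z_i\tilde Z_i^T$ dominates the $Z$-block of $D_iD_i^T$. The $\ell_1$ bound follows from the first inequality in (\ref{eq:cone}).
\end{proof}

The last lemma says that, in the worst case over the baseline hazards, failure times add nothing to their ranks. The use of Ramsey's theorem for such reductions is familiar from Moran et al.\ (1985).

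\begin{lemma}\label{lem:ramsey}
Under (F1), fix $K$ strata of size $m$, a covariate law with finite support, finitely many coefficient vectors, a test $\varphi$ with values in $[0,1]$, and $\delta>0$. There exist baseline hazards and a test $\bar\varphi$, depending only on the covariates and the failure orders within strata, such that $|E\varphi-E\bar\varphi|\le\delta$ for each of the coefficient vectors.
\end{lemma}

\begin{proof}
The $N$ exponential variables $x_j$ have rates in a compact subset of $(0,\infty)$. Cut $[0,H)$ into $J$ equal cells. Choose $H$ and then $J$ large. For each coefficient vector, the joint law of the covariates and the $x_j$ is then within $\delta/3$ in total variation of a law with three properties: all $x_j$ are below $H$; no two from one stratum share a cell; and, given the covariates and the cells, the positions within the cells are independent and uniform.

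Take a set of $N$ positive integers, a covariate array and a failure order for each stratum. Allot the integers in increasing order to strata $1,\ldots,K$, and within each stratum according to its failure order. Give a subject with integer $n$ an independent time that is uniform on $[n,n+1)$. Compute the mean of $\varphi$ and round it down to a multiple of $\delta/3$.

Color the set by the table of these rounded means over all covariate arrays and failure orders. There are finitely many colors. By Ramsey's theorem, there are $KJ$ integers all of whose subsets of size $N$ have the same color. Let $\bar\varphi$ be that table.

Split these integers, in increasing order, into $K$ runs of length $J$. Let $\lambda_{0k}$ equal $H/J$ on the unit intervals starting at the integers of the $k$th run, one after the last of these intervals, and zero elsewhere. Then $\Lambda_{0k}^{-1}$ maps the cells linearly onto these intervals. Under the approximating law, the means of $\varphi$ and $\bar\varphi$ differ by at most $\delta/3$. Returning to the true law changes each mean by at most $\delta/3$.
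\end{proof}

\section{Proofs of Main Theorems}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
By Lemma \ref{lem:censor}, it suffices to treat (F1) and (F2). Put $W_N=\Psi_N-E\Psi_N$ and $\rho_N=\eg^{\,r}+\eg\ep$.

\emph{Expansion.} The groups are independent, so $W_N(\theta)$ and $W_N'(\theta)$ have variance $O(1/N)$ uniformly on $|\theta-\theta^0|\le1$. For any $\delta_N\to0$,
\[
E\sup_{|h|\le\delta_N}|W_N(\theta^0+h)-W_N(\theta^0)|\le\int_{-\delta_N}^{\delta_N}E|W_N'(\theta^0+h)|\,dh=o(N^{-1/2}).
\]
With Lemma \ref{lem:mean}, this gives, uniformly on $|h|\le\delta_N$,
\begin{equation}\label{eq:expand}
\Psi_N(\theta^0+h)=W_N(\theta^0)-\{\cI+o(1)\}h+O(\rho_N)+o_P(N^{-1/2}).
\end{equation}
Let $h_N=(N^{-1/2}+\rho_N)^{1/2}$. With probability tending to one, $\Psi_N$ has opposite signs at $\theta^0\pm h_N$, and hence a zero between them. Then $|\hat b-\theta^0|\le2|\hat\theta-\theta^0|+h_N\to0$. Evaluating (\ref{eq:expand}) at $\hat b$ gives
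\begin{equation}\label{eq:linear}
\hat b-\theta^0=W_N(\theta^0)/\cI+O_P(\rho_N)+o_P(N^{-1/2}),
\end{equation}
which proves the first claim.

\emph{The variance does not degenerate.} Let $\nu^2=G^{-1}\sum_b\Var\,\psi_b(\theta^0)$, which is bounded above. For fixed $\delta\in(0,1)$, let $E_\delta$ denote expectation when $\theta^0$ in (\ref{eq:cox}) is replaced by $\theta^0+\delta$ and nothing else changes. This changes $\cI$ by $O(\delta)$, because $xe^{-x}\le1$. Lemma \ref{lem:mean}, applied in both models, gives
\[
G^{-1}\sum_b\{E_\delta\psi_b(\theta^0)-E\psi_b(\theta^0)\}=\cI\delta+O(\delta^2)+o(1).
\]
On the other hand, the conditional density of $(x_1,\ldots,x_m)$ has score $\sum_jA_j(1-w_jx_j)$ at $\delta=0$, and its second derivative in $\delta$ has $L^1$ norm at most $2\sum_jA_j^2$. Since $\psi_b$ is bounded by an envelope,
\[
E_\delta\psi_b(\theta^0)-E\psi_b(\theta^0)=\delta\,\mathrm{Cov}\Big\{\psi_b(\theta^0),\sum_jA_j(1-w_jx_j)\Big\}+O(\delta^2).
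\]
The Cauchy--Schwarz inequality now gives $\cI\le O(\nu)+O(\delta)+o(1)$. Taking $\delta$ small shows that $\nu$ is bounded away from zero.

\emph{Studentization.} Lyapunov's theorem gives $\sqrt G\,W_N(\theta^0)/\nu\to\mathcal N(0,1)$ in distribution. By Lemma \ref{lem:mean}, $\max_b|E\psi_b(\theta^0)|\to0$. Since $E\Psi_N''$ is bounded, a difference quotient in that lemma with $h\to0$ slowly gives $E\Psi_N'(\theta^0)=-\cI+o(1)$. Chebyshev's inequality, the envelope bounds and the consistency of $\hat b$ then give
\begin{equation}\label{eq:sigma}
\hat\sigma=\nu/\cI+o_P(1).
\end{equation}
If $\rho_N=o(N^{-1/2})$, the second claim follows from (\ref{eq:linear}), (\ref{eq:sigma}) and Slutsky's theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:sparse}}]
Condition on a pilot sample for which the bounds of Lemma \ref{lem:lasso} hold. Assumption \ref{a:sparse} then implies Assumption \ref{a:tail}, and
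$|\hat\theta-\theta^0|+\eg=O(\sqrt{s_0\log p/N})$. By (\ref{eq:growth}), $\eg^{\,r}=o(N^{-1/2})$. In case (i), $\ep=0$. In case (ii), $\ep=O(\sqrt{s_\pi\log p/N})$, so $\ep\to0$ and $\eg\ep=o(N^{-1/2})$. Now apply Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:qp}}]
Condition on the pilot sample as above, and put $e=\alpha^0-\hat\alpha$. By Lemma \ref{lem:lasso},
\[
\|e\|_2^2=o(N^{-1/2}),\qquad \mu\|e\|_1=o(N^{-1/2}).
\]
By Theorem \ref{thm:main}, $\hat b-\theta^0=O_P(N^{-1/2}+\|e\|_2)$. Let $\Psi_N^0$ be $\Psi_N$ computed with $\pi^0$, so that $\Psi_N=\Psi_N^0+e^T\Xi_N$.

We first find a feasible point of (\ref{eq:qp}). Let $\xi(\theta)=E\Xi_N(\theta)$. Apply (\ref{eq:identity}) and (\ref{eq:d}) to its inner product with an arbitrary unit vector. Since $w_1v_2-w_2v_1=w_1d_2-w_2d_1$, this gives $\|\xi(\theta^0+h)\|_2=O(|h|+\eg)$.

For independent centered vectors $U_b\in\mR^p$, Nemirovski's inequality states that $E\|\sum_bU_b\|_\infty^2=O(\log p)\sum_bE\|U_b\|_\infty^2$ (D\"umbgen et al., 2010). The centered summands of $\Xi_N$ and $\Xi_N'$ have $E\|U_b\|_\infty^2=O(\log p)$. Integrating the derivative as in the previous proof,
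\[
\sup_{|\theta-\theta^0|\le1}\|\Xi_N(\theta)-\xi(\theta)\|_\infty=O_P(\log p/\sqrt N)=o_P(\mu).
\]
Put $u^*=(E\hat\Sigma)^{-1}\xi(\hat b)$. It is independent of the third sample, and $\|u^*\|_2=o_P(1)$. Bernstein's inequality gives $\|\hat\Sigma u^*-\xi(\hat b)\|_\infty=o_P(\mu)$. So $u^*$ is feasible with probability tending to one, and
$\hat u^T\hat\Sigma\hat u\le u^{*T}\hat\Sigma u^*=o_P(1)$.

The right side of (\ref{eq:bqp}) equals
\[
e^T\hat\Sigma\hat u+\frac1{N'}\sum_i\hat u^T\tilde Z_i(\tilde A_i-\tilde Z_i^T\alpha^0).
\]
By the constraint, the first term is within $\mu\|e\|_1$ of $e^T\Xi_N(\hat b)$. Given the estimation sample and the $Z$'s of the third sample, the second term has mean zero and variance $O(\hat u^T\hat\Sigma\hat u/N)$. Equation (\ref{eq:bqp}) therefore reads
\[
\Psi_N^0(\theta)+e^T\{\Xi_N(\theta)-\Xi_N(\hat b)\}=o_P(N^{-1/2}).
\]
The function $e^T\Xi_N'$ is $O_P(\|e\|_2)$ uniformly on $|\theta-\theta^0|\le1$. So the second term on the left is
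\[
O_P(\|e\|_2)\big(|\theta-\theta^0|+|\hat b-\theta^0|\big)=o_P(|\theta-\theta^0|)+o_P(N^{-1/2}).
\]
The equation thus has the expansion (\ref{eq:expand}) of $\Psi_N^0$, for which $\rho_N=\eg^{\,r}=o(N^{-1/2})$. The argument leading to (\ref{eq:linear}) applies to $\hat b_{QP}$. Finally, (\ref{eq:sigma}) did not use $\rho_N=o(N^{-1/2})$, and replacing $\hat\pi$ by $\pi^0$ changes $\nu$ by $O(\|e\|_2)$. This proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
We construct two frailty laws under which two different hazard ratios give almost the same distribution of ranks. We then hide each frailty among the covariates. Constants depend only on $m$.

\emph{Step 1: a family of frailty laws.} Put $t=(c_1\log p/N)^{1/2}$, with $c_1$ chosen in Step 4. Then $s_0t^2\to0$. Let $Q_0$ be uniform on $m+1$ equally spaced points from $-1$ to $1$; its variance exceeds $1/3$. For $j=2,\ldots,m$, let $\nu_j$ be the signed measure on these points with $\int z^i\,d\nu_j=j!\,1(i=j)$ for $0\le i\le m$. For $\eta=(\eta_2,\ldots,\eta_m)$, put
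\[
Q_\eta=Q_0+\sum_{j=2}^m\frac{\eta_j}{s_0t^j}\,\nu_j .
\]
On the ball $\|\eta\|_2\le c_2s_0t^m$, with $c_2$ small, this is a probability law with mean zero and variance at least $1/4$. Under $E_\eta$, let $g=(g_1,\ldots,g_m)$ have independent coordinates, each equal to $t$ times a sum of $s_0$ independent draws from $Q_\eta$.

If $f$ has bounded derivatives of all orders on $\mR^m$, then, uniformly on the ball,
\begin{equation}\label{eq:jac}
\frac{\partial}{\partial\eta_j}E_\eta f(g)=\sum_{l=1}^m\partial_l^jf(0)+o(1).
\end{equation}
Indeed, the derivative is a sum of $ms_0$ terms, in each of which one factor $Q_\eta$ is replaced by $\nu_j/(s_0t^j)$. With $e_l$ the $l$th coordinate vector, Taylor's formula gives
$t^{-j}\int f(y+tze_l)\,d\nu_j(z)=\partial_l^jf(y)+O(t)$. The vector $y$ formed by the other draws satisfies $E\|y\|_2^2\le ms_0t^2\to0$.

\emph{Step 2: the frailty controls the first-order effect on the ranks.} With log relative risks $y\in\mR^m$, the failure order $\sigma$ of a stratum has probability
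\[
P_\sigma(y)=\prod_{i=1}^m\frac{e^{y_{\sigma(i)}}}{\sum_{l\ge i}e^{y_{\sigma(l)}}},
\]
whatever the baseline hazard. This function has bounded derivatives of all orders. Let $\mathbf A=(A_1,\ldots,A_m)$ and $\bar P_\sigma(\theta,\eta)=E_\eta P_\sigma(\theta\mathbf A+g)$, with $\mathbf A$ held fixed. Taylor's formula in $\theta$ and the exchangeability of $g$ give
\begin{equation}\label{eq:rank}
\bar P_\sigma(\theta,\eta)=\frac1{m!}+\theta\sum_{i=1}^mA_{\sigma(i)}\Gamma_i(\eta)+\theta^2E_\eta f_{\sigma,\mathbf A}(\theta,g).
\end{equation}
Here $\Gamma_i(\eta)=E_\eta\partial_iP_{\mathrm{id}}(g)$, and $f_{\sigma,\mathbf A}$ is bounded with bounded derivatives. Adding a constant to $y$ does not change $P_{\mathrm{id}}$, so $\Gamma$ takes values in the $(m-1)$-dimensional space of vectors with sum zero. By (\ref{eq:jac}), its Jacobian converges uniformly to a fixed matrix. We claim that this matrix has rank $m-1$.

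For $n=2,\ldots,m$, let $F_n(y)=e^{y_1}/\sum_{i\le n}e^{y_i}$. This is the probability that subject 1 fails first among subjects $1,\ldots,n$, so it is a sum of some of the $P_\sigma$. Hence $E_\eta\partial_1F_n(g)$ is a fixed linear combination of the $\Gamma_i(\eta)$. It suffices to show that
\[
\mathcal M_{nj}=\sum_{l=1}^m\partial_l^j\partial_1F_n(0),\qquad 2\le n,j\le m,
\]
is a nonsingular matrix.

The operator $\sum_l\partial_l^j$ at zero is symmetric in the coordinates. We may therefore replace $\partial_1F_n=F_n(1-F_n)$ by its symmetrization over the first $n$ coordinates,
\[
\frac1n\Big\{1-\sum_{i\le n}e^{2y_i}\Big/\Big(\sum_{i\le n}e^{y_i}\Big)^2\Big\}.
\]
When one $e^{y_l}$ with $l\le n$ equals $1+x$ and the others equal one, the ratio inside the braces is $1/n+\phi_n(x)$, where
\[
\phi_n(x)=\frac{(n-1)x^2}{n(n+x)^2}=\frac{n-1}{n}\sum_{i\ge2}(i-1)\Big(-\frac xn\Big)^i .
\]
Thus $\mathcal M_{nj}$ is minus the $j$th derivative of $\phi_n(e^y-1)$ at $y=0$. Since $\phi_n'(0)=0$, these derivatives for $j=2,\ldots,m$ are a unit triangular transformation of $\phi_n^{(i)}(0)$, $i=2,\ldots,m$. Up to nonzero row and column factors, the latter form the Vandermonde matrix $(n^{-i})$. This proves the claim.

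\emph{Step 3: two hazard ratios that the ranks cannot separate.} By Step 2 and the inverse function theorem, the image of the ball under $\Gamma$ contains a ball of radius $c_3s_0t^m$ around $\Gamma(0)$ in the space of vectors with sum zero. Since $\Gamma(0)$ is bounded, for $\omega=c_4s_0t^m$ with $c_4$ small there is an $\eta^*$ in the ball with
\[
(1+\omega)\,\Gamma(\eta^*)=\Gamma(0).
\]
Note that $\sqrt N\omega\asymp\Delta_N\to\infty$ and $\|\eta^*\|_2=O(\omega)$. Set
\[
\theta_0=\{c_5/(\sqrt N\omega)\}^{1/2},\qquad\theta_1=(1+\omega)\theta_0 .
\]
Both tend to zero. The linear terms of (\ref{eq:rank}) agree at $(\theta_0,0)$ and $(\theta_1,\eta^*)$. By (\ref{eq:jac}), $E_\eta f_{\sigma,\mathbf A}(\theta,g)$ is Lipschitz in $(\theta,\eta)$ with a bounded constant. Hence
\[
|\bar P_\sigma(\theta_1,\eta^*)-\bar P_\sigma(\theta_0,0)|=O(\theta_0^2\omega)=O(c_5/\sqrt N).
\]
These probabilities tend to $1/m!$, so the $\chi^2$ divergence between the two laws of $(\mathbf A,\sigma)$ in one stratum is $O(c_5^2/N)$. For $c_5$ small, their $K$-fold products are within $1/10$ in total variation. The separation satisfies
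\begin{equation}\label{eq:sep}
\sqrt N(\theta_1-\theta_0)=(c_5\sqrt N\omega)^{1/2}\asymp\Delta_N^{1/2}.
\end{equation}

\emph{Step 4: hiding the frailty.} Let the first $\lfloor p/2\rfloor$ coordinates of $Z$ have law $Q_0$ and the others law $Q_{\eta^*}$, all independent. Under hypothesis $H_0$, take $\theta^0=\theta_0$ and $\gamma^0=t1_S$, with $S$ a uniformly random $s_0$-subset of the first set of coordinates. Under $H_1$, take $\theta^0=\theta_1$ and draw $S$ from the second set. In both cases $\|\beta^0\|_2\to0$.

Fix one hypothesis. Let $P^*$ be the law under which the $Z$'s have their stated distribution but are independent of the pairs $(\mathbf A,\sigma)$, and these pairs have the corresponding product law from Step 3. We compare the mixture over $S$ with $P^*$ by the second moment method, as in Ingster et al.\ (2010).

For one stratum and a given $S$, the likelihood ratio with respect to $P^*$ is
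$\mathcal L_S=P_\sigma(\theta^0\mathbf A+g)/\bar P_\sigma$, where $g_i=t\sum_{j\in S}Z_{ij}$. Given $(\mathbf A,\sigma)$, it is a symmetric function of $s_0$ i.i.d.\ columns of covariates. It has mean one and, since $P_\sigma$ is Lipschitz, variance at most $\kappa s_0t^2$, with $\kappa$ not depending on $c_1$.

For such a function, the conditional mean given $n$ of the $s_0$ arguments has at most $n/s_0$ times the variance (Hoeffding, 1948, Theorem 5.1). Hence
$E^*(\mathcal L_S\mathcal L_{S'})\le1+\kappa t^2|S\cap S'|$. For independent $S$ and $S'$, the overlap is hypergeometric, and its moment generating function is at most the binomial one (Hoeffding, 1963, Theorem 4). The $\chi^2$ divergence of the mixture from $P^*$ therefore satisfies
\[
1+\chi^2\le E\exp\big(\kappa Nt^2|S\cap S'|\big)\le\Big(1+\frac{3s_0}{p}\,p^{\kappa c_1}\Big)^{s_0}\le\exp\big(3p^{\kappa c_1-1/3}\big).
\]
The conditions $p\ge s_0^3$ and $\Delta_N\to\infty$ force $p\to\infty$. With $c_1=1/(6\kappa)$, it follows that $\chi^2\to0$. By Step 3, the laws of the covariates and failure orders under $H_0$ and $H_1$ are within $1/10+o(1)$ in total variation.

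\emph{Step 5: conclusion.} Given an estimator $\tilde\theta$, let $\varphi$ be the conditional probability, given the data, that $\tilde\theta>(\theta_0+\theta_1)/2$. Apply Lemma \ref{lem:ramsey} with $\delta=1/20$ to the finitely many coefficient vectors of Step 4. For the resulting baseline hazards, the two error probabilities of $\varphi$, averaged over $S$, sum to at least $4/5-o(1)$. So for one of these coefficient vectors,
\[
P\{|\tilde\theta-\theta^0|\ge(\theta_1-\theta_0)/2\}\ge2/5-o(1).
\]
Together with (\ref{eq:sep}), this proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:sharp}}]
Suppose that $\ell_N=O(N^{1-1/m})$. Use half of the strata for the lasso and the other half as groups, with $r=m$. Lemma \ref{lem:lasso} gives $\eg^{\,m}=O(N^{-1/2})$, and Theorem \ref{thm:main} gives root-$N$ consistency along every sequence of models in the class.

Otherwise, $\ell_N/N^{1-1/m}\to\infty$ along a subsequence. There, take $s_0=1$ and $p=\lfloor\exp\{\min(\ell_N,N^{1-1/(2m)})\}\rfloor$. Then $\log p=o(N)$ and $\Delta_N=(\log p/N^{1-1/m})^{m/2}\to\infty$. The models in the proof of Theorem \ref{thm:lower} have independent bounded covariates and $\pi^0=0$. They satisfy $\lambda_{\min}\{E(D_iD_i^T)\}\ge1/2$ and, by Jensen's inequality, $\cI\ge1/\{2(m-1)\}$. They therefore belong to the class, and no estimator is uniformly root-$N$ consistent.
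\end{proof}

\end{document}
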